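\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks[4]

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CB}{\mathcal B}
\newcommand{\CM}{\mathcal M}
\newcommand{\CN}{\mathcal N}
\newcommand{\eps}{\epsilon}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\auleq}{\underset{a.u.}{\leq}}
\newcommand{\bauleq}{\underset{b.a.u.}{\leq}}

\begin{document}

\title[LIL for stationary martingale differences]{Non-commutative law of iterated logarithm for stationary martingale differences}
\author{Claude}
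\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the non-commutative analogue of Stout's Law of Iterated Logarithm (LIL) for stationary ergodic self-adjoint martingale differences, a problem raised by Zeng. Let the differences have distribution $\nu$ and finite variance $\sigma^2$, and let $\gamma(\nu)$ be the infimum of all $c>0$ with $\int e^{s^2/c}\,d\nu(s)<\infty$. We prove that the almost uniform upper limit of the partial sums divided by $\sqrt{n\ln\ln n}$ is at most $\max\{2\sigma^2,\gamma(\nu)\}^{1/2}$. For every symmetric $\nu$ this value, finite or infinite, is attained. Thus, for symmetric $\nu$, the classical upper bound holds almost uniformly for all such sequences exactly when $\gamma(\nu)$ does not exceed its Gaussian value $2\sigma^2$. In the bilateral sense the classical upper bound always holds. For differences in $L_r$, $2<r<\infty$, the optimal almost uniform rate is $o(\sqrt n\,(\ln n)^{1/r})$.
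\end{abstract}

\maketitle

\section{Introduction}

The classical law of iterated logarithm (LIL) comes in two forms. Kolmogorov's form requires a growth condition on the increments. The form of Hartman and Wintner \cite{HW} requires identically distributed increments with a second moment. Stout extended both to martingales \cite{St1,St2}. Put $L(x)=\max\{1,\ln\ln x\}$. His second theorem says that a stationary ergodic sequence $(Y_k)$ of real martingale differences with variance $\sigma^2$ satisfies
\[
\limsup_{n\to\infty}\frac{Y_1+\dots+Y_n}{\sqrt{nL(n)}}=\sqrt2\,\sigma\quad\text{a.s.}
\]
Through martingale approximation, this theorem is the usual route to the LIL for stationary processes.

In non-commutative probability one works in a von Neumann algebra $\CM$ with a faithful normal tracial state $\tau$. Almost sure statements are replaced by almost uniform (a.u.) ones, or by the weaker bilaterally almost uniform (b.a.u.) ones; see Section~\ref{sec:prelim}. Only upper bounds can hold in general, as sums of free semicircular variables show. Konwerska \cite{Ko} proved a b.a.u.\ Hartman--Wintner bound for independent variables, and Zeng \cite{Ze} proved an a.u.\ bound for martingales under Kolmogorov's condition. Panja, Ricard and Saha \cite{PRS} obtained both results in the a.u.\ sense with the classical constant $\sqrt2$, and they relaxed the growth condition by a cutting argument. Weighted versions are given in \cite{PS}.

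These martingale theorems use the \emph{operator norm} of the sum of the conditional variances. The ergodic theorem does not control this norm, so they do not yield Stout's second theorem, even for bounded commuting differences. Zeng asked in \cite[Section 4]{Ze} whether that theorem has a non-commutative version. We show that the answer depends on the tails of the differences.

Let $\theta$ be a trace preserving automorphism of $\CM$, and let $\CM_0$ be a von Neumann subalgebra with $\CM_0\subseteq\theta(\CM_0)$. Let $E_k$ be the trace preserving conditional expectation onto $\CM_k=\theta^k(\CM_0)$. A self-adjoint $d\in L_2(\CM_1)$ with $E_0(d)=0$ generates the \emph{stationary martingale difference sequence} $d_k=\theta^{k-1}(d)$, $k\geq1$. The sequence is \emph{ergodic} if $\theta$ fixes only the scalars. We write
\[
x_n=\sum_{k=1}^nd_k,\qquad \sigma^2=\tau(d^2),\qquad v=E_0(d^2),
\]
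and we define the a.u.\ LIL constant
\[
K(d)=\inf\Big\{K\geq0:\ \limsup_{n\to\infty}\frac{x_n}{\sqrt{nL(n)}}\auleq K\Big\}\in[0,\infty].
\]
For a positive operator $y$ and a probability measure $\nu$ on $\R$ set, with $\inf\emptyset=\infty$,
\[
\gamma(y)=\inf\{c>0:\tau(e^{y/c})<\infty\},\qquad
\gamma(\nu)=\inf\Big\{c>0:\int e^{s^2/c}\,d\nu(s)<\infty\Big\}.
\]
Our main results are the following two theorems.

\begin{thm}\label{thm:upper}
Let $(d_k)$ be a stationary ergodic self-adjoint martingale difference sequence with $d\in L_r(\CM)$ for some $r>2$. If $\gamma(v)<\infty$, then
\[
\limsup_{n\to\infty}\frac{x_n}{\sqrt{nL(n)}}\auleq\sqrt{\max\{2\sigma^2,\gamma(v)\}}.
\]
\end{thm}

\begin{thm}\label{thm:exact}
Let $\nu$ be a centered probability measure on $\R$ with finite variance $\sigma^2$. Every stationary ergodic self-adjoint martingale difference sequence with distribution $\nu$ satisfies
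\[
K(d)\leq\sqrt{\max\{2\sigma^2,\gamma(\nu)\}}.
\]
If $\nu$ is symmetric, equality holds for some such sequence. This includes the case $\gamma(\nu)=\infty$.
\end{thm}

In particular, bounded differences obey the classical bound $\sqrt2\,\sigma$ almost uniformly. The normal law has $\gamma(\nu)=2\sigma^2$, so it lies exactly at the threshold. For symmetric laws with heavier sub-Gaussian tails, the best constant is determined by the tail and no longer by the variance. For symmetric laws that are not sub-Gaussian there is no a.u.\ bound at all, even if all moments are finite. By contrast, a second moment suffices for independent, identically distributed variables \cite{PRS}.

Two further results describe what remains true without exponential moments.

\begin{thm}\label{thm:bau}
Every stationary ergodic self-adjoint martingale difference sequence in $L_2(\CM)$ satisfies
\[
\limsup_{n\to\infty}\frac{x_n}{\sqrt{nL(n)}}\bauleq\sqrt2\,\sigma .
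\]
\end{thm}

\begin{thm}\label{thm:rate}
Let $2<r<\infty$. For every stationary self-adjoint martingale difference sequence in $L_r(\CM)$,
\[
\frac{x_n}{\sqrt n\,(\ln n)^{1/r}}\longrightarrow0\quad\text{a.u.}
\]
Given positive numbers $\eps_n\downarrow0$, there is an ergodic sequence of this kind such that
\[
\limsup_{n\to\infty}\frac{\|x_np\|}{\eps_n\sqrt n\,(\ln n)^{1/r}}=\infty\quad\text{for every projection }p\neq0.
\]
\end{thm}

Hong and Ricard \cite{HR} showed that $L_r$-bounded martingales need not converge a.u.\ when $r<2$, although they converge b.a.u. For the stationary LIL, the two notions differ in every $L_r$ with $2\leq r<\infty$.

The term $\gamma(\nu)$ has a simple origin. Suppose that the conditional variance stays near $t^2$ for a long time on a projection of small trace $m$. This creates large rows in $x_n$. A two-sided cut removes these rows at cost $m$. A one-sided cut has to remove their right supports, and these can be independent at different time scales. After about $1/m$ scales, that is, when $L(n)\approx\ln(1/m)$, they fill the whole space. The resulting fluctuation is $t/\sqrt{\ln(1/m)}$ in units of $\sqrt{nL(n)}$.

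The harder part is to show that nothing worse can happen, and that this effect does not add to the classical one. This rests on a one-sided maximal inequality, Theorem~\ref{thm:max}. Its proof combines stopping by spectral projections as in Cuculescu \cite{Cu}, a matrix self-normalization in the spirit of Lai and Wei \cite{LW}, and averaging over a small perturbation, a device from the theory of spin glasses \cite{GG}. Rare long stretches of large variance were used by Lesigne and Voln\'y \cite{LV} to show that classical deviation bounds for martingales are sharp. Non-commutative versions of those bounds are in \cite{JLZ}.

Section~\ref{sec:prelim} collects the tools and proves a second order estimate for the trace exponential. Section~\ref{sec:main} contains the maximal inequality and the proof of Theorem~\ref{thm:upper}. In Section~\ref{sec:opt} we construct the examples and prove Theorem~\ref{thm:exact}. Theorems~\ref{thm:bau} and~\ref{thm:rate} are proved in Section~\ref{sec:heavy}.

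\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_r$ for the norm of $L_r(\CM)$ and $\|\cdot\|$ for the operator norm, which may be infinite.

\begin{defn}
Let $(y_n)$ be $\tau$-measurable operators and $K\geq0$. We write $\limsup_n y_n\auleq K$ if for all $\eps,\delta>0$ there is a projection $p\in\CM$ with $\tau(1-p)<\eps$ and $\limsup_n\|y_np\|\leq K+\delta$. We write $\limsup_n y_n\bauleq K$ if the same holds with $\|py_np\|$. We say that $y_n\to0$ a.u.\ (respectively b.a.u.) if for each $\eps>0$ some such $p$ satisfies $\|y_np\|\to0$ (respectively $\|py_np\|\to0$).
\end{defn}

We use the following standard facts. Projections satisfy $\tau(1-\bigwedge_jp_j)\leq\sum_j\tau(1-p_j)$. For continuous increasing $\phi$, the map $y\mapsto\tau(\phi(y))$ is increasing, and $\tau(\phi(z^*z))=\tau(\phi(zz^*))$. For convex $\phi\geq0$, the quantity $\tau(\phi(y))$ does not increase when $y$ is replaced by a conditional expectation of $y$, or by an average of images of $y$ under trace preserving automorphisms (Jensen's inequality).

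\begin{lem}[Cuculescu \cite{Cu}]\label{lem:cuc}
Let $(y_k)_{k\leq n}$ be a self-adjoint martingale in $L_r(\CM)$, where $2\leq r<\infty$, and let $t>0$. There is a projection $p$ with $\tau(1-p)\leq t^{-r}\|y_n\|_r^r$ and $\|y_kp\|\leq t$ for all $k\leq n$.
\end{lem}

Indeed, $y_k^2\leq E_k(y_n^2)$, and Cuculescu's construction gives $p$ with $pE_k(y_n^2)p\leq t^2$ and $t^2\tau(1-p)\leq\tau((1-p)y_n^2)$. H\"older's inequality then gives the lemma.

For a trace preserving automorphism $\theta$, put $A_n(y)=\frac1n\sum_{k=0}^{n-1}\theta^k(y)$.

\begin{thm}[Yeadon \cite{Ye}, Junge--Xu \cite{JX}]\label{thm:erg}
There is an absolute constant $C_0\geq1$ such that the following hold.
\begin{enumerate}
\item If $0\leq y\in L_1(\CM)$ and $t>0$, there is a projection $p$ with $\tau(1-p)\leq C_0\tau(y)/t$ and $\|pA_n(y)p\|\leq t$ for all $n$.
\item If $0\leq y\in L_2(\CM)$, there is $a\geq0$ with $\|a\|_2\leq C_0\|y\|_2$ and $A_n(y)\leq a$ for all $n$.
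\item If $\theta$ is ergodic and $y\in L_1(\CM)$, then $A_n(y)\to\tau(y)$ b.a.u.
\end{enumerate}
\end{thm}

The next inequality extends Lieb's triple matrix inequality. We need it only in Section~\ref{sec:heavy}.

\begin{lem}[Randrianantoanina \cite{Ra}]\label{lem:GT}
For self-adjoint $a,b,c\in\CM$,
\[
\tau(e^{a+b+c})\leq\int_0^\infty\tau\big(e^{c/2}(e^{-a}+t)^{-1}e^b(e^{-a}+t)^{-1}e^{c/2}\big)\,dt .
\]
\end{lem}

Let $\rho\in\CM$ be positive and invertible with $\tau(\rho)=1$, and let $\omega=\tau(\rho\,\cdot)$. The Kubo--Mori norm is defined by
\[
\|z\|_\rho^2=\int_0^1\tau(z^*\rho^sz\rho^{1-s})\,ds .
\]
If $H,\Delta\in\CM$ are self-adjoint and $\rho=e^H/\tau(e^H)$, the Dyson expansion gives
\begin{equation}\label{eq:taylor}
\Big|\tau(e^{H+\Delta})-\tau(e^H)\big(1+\omega(\Delta)+\tfrac12\|\Delta\|_\rho^2\big)\Big|\leq e^{\|H\|+\|\Delta\|}\|\Delta\|^3 .
\end{equation}
In particular, the first two derivatives of $t\mapsto\ln\tau(e^{H+t\Delta})$ at $0$ are $\omega(\Delta)$ and $\|\Delta-\omega(\Delta)\|_\rho^2$.

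The following estimate is the source of the constant in Theorem~\ref{thm:upper}. The first term on its right side corresponds to $2\sigma^2$ and the second to $\gamma(v)$, both normalized to be $1$.

\begin{lem}\label{lem:hess}
For each $\eta\in(0,1)$ there is a constant $c_\eta$ with the following property. Let $E$ be the trace preserving conditional expectation onto a von Neumann subalgebra $\CN$ containing $\rho$. Let $D\in\CM$, let $v,X,\pi,S\in\CN$, and let $R>0$ and $\delta\geq0$. Suppose that
\[
E(DD^*)\leq v,\qquad \|X\|^2\leq R,\qquad 0\leq\pi\leq1,\qquad X^*\pi^2X\leq S\leq R .
\]
Put $f=1_{(1/2,\infty)}(v)$, and suppose also that
\[
\omega(D^*D)\leq\tfrac12+\delta,\qquad \omega\big(D^*(fe^v+(1-\pi)^2)D\big)\leq\delta .
\]
Then
\[
\tfrac12\|X^*D+D^*X\|_\rho^2\leq\omega(S)+\omega(X^*fX)+\eta R+c_\eta\big(R\delta+\|S-\omega(S)\|_\rho\big).
\]
\end{lem}

\begin{proof}
By homogeneity we may take $R=1$. Let $\mathsf L$ and $\mathsf R$ be the left and right multiplications by $\rho$ on $L_2(\CM)$. They commute, and $\|z\|_\rho^2=\langle z,\Lambda(\mathsf L,\mathsf R)z\rangle$, where $\Lambda(s,t)=(s-t)/\ln(s/t)$ is the logarithmic mean. It satisfies
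\begin{equation}\label{eq:mean}
\min\{s,t\}\leq\Lambda(s,t)\leq\frac{s+t}2,\qquad \Lambda(s,t)\leq\frac{\max\{s,t\}}{|\ln(s/t)|}.
\end{equation}
Put
\[
\|z\|_\row^2=\langle z,\mathsf Lz\rangle=\omega(zz^*),\qquad \|z\|_\col^2=\langle z,\mathsf Rz\rangle=\omega(z^*z).
\]
The spectral projections $\Pi_I=1_I(\ln\mathsf L-\ln\mathsf R)$ are orthogonal for all three norms. Moreover $(\Pi_Iz)^*=\Pi_{-I}(z^*)$ and $\|z^*\|_\rho=\|z\|_\rho$.

Let $b=128/\eta^2$, and let $\Pi_-,\Pi_0,\Pi_+$ correspond to $(-\infty,-b)$, $[-b,b]$ and $(b,\infty)$. With $G=X^*D$ we have
\begin{equation}\label{eq:split}
\tfrac12\|G+G^*\|_\rho^2\leq2\|\Pi_0G\|_\rho^2+\big(\|\Pi_+G\|_\rho+\|\Pi_-G\|_\rho\big)^2 .
\end{equation}

\emph{The terms $\Pi_\pm G$.} By \eqref{eq:mean}, $\|\Pi_-G\|_\rho^2\leq\|G\|_\col^2/b\leq(\frac12+\delta)/b$. Since $1/u=\int_u^\infty t^{-2}dt$, \eqref{eq:mean} also gives
\[
\|\Pi_+G\|_\rho^2\leq\int_b^\infty\|\Pi_{(b,t]}G\|_\row^2\,\frac{dt}{t^2}.
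\]
For each $t$ write $G=X^*1_{[0,t]}(v)D+X^*1_{(t,\infty)}(v)D$. On the range of $\Pi_{(b,t]}$ we have $\mathsf L\leq e^t\mathsf R$. Therefore
\[
\|\Pi_{(b,t]}G\|_\row\leq\omega\big(X^*v1_{[0,t]}(v)X\big)^{1/2}+e^{t/2}\,\omega\big(D^*1_{(t,\infty)}(v)D\big)^{1/2}.
\]
By functional calculus,
\[
\int_b^\infty v1_{[0,t]}(v)\frac{dt}{t^2}=\min\{1,v/b\}\leq f+\frac1{2b},\qquad
\int_b^\infty e^t1_{(t,\infty)}(v)\frac{dt}{t^2}\leq fe^v .
\]
Minkowski's inequality now yields
\begin{equation}\label{eq:high}
\|\Pi_+G\|_\rho+\|\Pi_-G\|_\rho\leq\omega(X^*fX)^{1/2}+2b^{-1/2}+2\delta^{1/2}.
\end{equation}

\emph{The term $\Pi_0G$.} Put $X_0=\pi X$, $D_0=(1-f)D$ and $G_0=X_0^*D_0$. Then $G-G_0=X^*(1-\pi)D+X^*\pi fD$, so
\begin{equation}\label{eq:low1}
\|\Pi_0(G-G_0)\|_\rho^2\leq e^b\|G-G_0\|_\col^2\leq4e^b\delta .
\end{equation}
Let $m=\omega(S)\in[0,1]$. As $E(D_0D_0^*)\leq\frac12$, we have $\|G_0\|_\row^2\leq m/2$.

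To estimate the column norm, set for $l\in\Z$
\[
P_l=1_{[lb,(l+1)b)}(\ln\rho),\qquad \hat P_l=P_{l-1}+P_l+P_{l+1},\qquad Z_l=(X_0\hat P_lX_0^*-m)_+\in\CN .
\]
Using $X_0\hat P_lX_0^*\leq m+Z_l$ and $\rho P_l\leq e^{(l+1)b}$, we get
\begin{align*}
\|\Pi_0G_0\|_\col^2&\leq\sum_l\|\hat P_lG_0P_l\|_\col^2=\sum_l\tau\big(\rho P_lD_0^*X_0\hat P_lX_0^*D_0\big)\\
&\leq m\,\omega(D_0^*D_0)+\sum_le^{(l+1)b}\tau(Z_lD_0D_0^*)
\leq\frac m2+\delta+\frac{e^{2b}}2\sum_le^{(l-1)b}\tau(Z_l).
\end{align*}
Since $X_0^*X_0\leq S$ and $m\geq0$,
\[
\tau(Z_l)=\tau\big((\hat P_lX_0^*X_0\hat P_l-m)_+\big)\leq\tau\big((\hat P_l(S-m)\hat P_l)_+\big)\leq\tau(\hat P_l)^{1/2}\|\hat P_l(S-m)\hat P_l\|_2 .
\]
We have $\rho\hat P_l\geq e^{(l-1)b}\hat P_l$ and $\sum_l\hat P_l=3$. Together with the lower bound in \eqref{eq:mean}, this gives
\[
\sum_le^{(l-1)b}\tau(\hat P_l)\leq3,\qquad \sum_le^{(l-1)b}\|\hat P_l(S-m)\hat P_l\|_2^2\leq3\|S-m\|_\rho^2 .
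\]
By the Cauchy--Schwarz inequality and \eqref{eq:mean}, we obtain
\begin{equation}\label{eq:low2}
2\|\Pi_0G_0\|_\rho^2\leq\|G_0\|_\row^2+\|\Pi_0G_0\|_\col^2\leq m+\delta+\tfrac32e^{2b}\|S-m\|_\rho .
\end{equation}

Finally, insert \eqref{eq:high}, \eqref{eq:low1} and \eqref{eq:low2} in \eqref{eq:split}, and use $(s+t)^2\leq(1+\frac\eta4)s^2+\frac8\eta t^2$ twice. We find that $\frac12\|G+G^*\|_\rho^2$ is at most
\[
\Big(1+\frac\eta4\Big)\Big(m+\omega(X^*fX)+\delta+\tfrac32e^{2b}\|S-m\|_\rho\Big)+\frac{64}\eta\Big(e^b\delta+\delta+\frac1b\Big).
\]
Since $m+\omega(X^*fX)\leq2$ and $64/(\eta b)=\eta/2$, the lemma follows.
\end{proof}

\section{LIL for stationary martingale differences}\label{sec:main}

We begin with a maximal inequality for an arbitrary filtration $(\CM_k)$. It says that a martingale behaves as if its conditional variances were at most $1/2$, up to an error that is an average of positive operators. In the stationary case the ergodic theorem will control this average.

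\begin{thm}\label{thm:max}
For each $\eps\in(0,1)$ there is $C_\eps\geq1$, and for each $\kappa\geq1$ there is $T_0(\eps,\kappa)$, such that the following holds whenever $T\geq T_0(\eps,\kappa)$ and $n\geq\exp(T^2)$.

Let $(x_k)_{k=0}^n$ be a self-adjoint martingale with $x_0=0$ and differences $d_k$. Let $v_k\in\CM_{k-1}$, and assume that
\[
\|d_k\|\leq e^{\kappa T},\qquad E_{k-1}(d_k^2)\leq v_k\leq\kappa T .
\]
Put $f_k=1_{(1/2,\infty)}(v_k)$ and
\begin{equation}\label{eq:w}
w_k=f_kv_k+E_{k-1}(d_kb_kd_k),\qquad\text{where } b_k=f_ke^{v_k}+\frac1n\sum_{i<k}f_i .
\end{equation}
Assume that $\tau(w_k)\leq1$ for all $k$. Then there is a projection $p$ with $\tau(1-p)\leq e^{-(1-\eps)T}$ and
\[
px_k^2p\leq(1+\eps)\,nT\;p\Big(1+\frac{C_\eps}n\sum_{i=1}^nw_i\Big)p,\qquad 1\leq k\leq n .
\]
\end{thm}

\begin{proof}
We take $T\geq1$. With $c_\eta$ from Lemma~\ref{lem:hess}, set
\[
\eta=\frac{\eps^2}{10},\qquad \alpha=\frac2{\eta^2},\qquad \beta=\frac{2(1+c_\eta)\alpha}{\eps\eta},\qquad C_\eps=\frac\beta\eps,\qquad h_k=\frac1{\eps n+k-1}.
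\]
Note that $h_{k+1}=h_k/(1+h_k)$ and $\sum_{k=1}^nh_k\leq1/\eps$. Starting from $U_0=1$ and $Y_0=0$, define
\begin{gather*}
B_k=(1+\beta h_kU_{k-1}^*w_kU_{k-1})^{-1/2},\qquad Z_k=h_{k+1}^{1/2}\,x_kU_{k-1}B_k,\qquad q_k=1_{[0,T]}(Z_k^*Z_k),\\
U_k=U_{k-1}B_kq_k,\qquad Y_k=Z_kq_k=h_{k+1}^{1/2}\,x_kU_k .
\end{gather*}
Then $U_k$ is a contraction in $\CM_k$, and $\|Y_k\|^2\leq T$.

\smallskip
\emph{Step 1: the projection.} Let $W_0=1$ and $W_k=B_k^{-1}W_{k-1}$. Let $p$ be the projection onto $\bigcap_{k=1}^n\ker((1-q_k)W_k)$. The right support of $(1-q_k)W_k$ has trace at most $\tau(1-q_k)$, so
\begin{equation}\label{eq:p}
\tau(1-p)\leq\sum_{k=1}^n\tau(1-q_k).
\end{equation}
As $q_kW_kp=W_kp$, induction gives $U_kW_kp=U_{k-1}W_{k-1}p=p$. Consequently
\[
pW_k^*W_kp=pW_{k-1}^*B_k^{-2}W_{k-1}p=pW_{k-1}^*W_{k-1}p+\beta h_k\,pw_kp .
\]
Also $x_kp=h_{k+1}^{-1/2}Y_kW_kp$. Hence $px_k^2p\leq(1+\eps)nT\,pW_k^*W_kp$, which gives the asserted operator inequality. It remains to bound the sum in \eqref{eq:p}.

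\smallskip
\emph{Step 2: the potential.} Let $\pi_k=(1+\alpha\sum_{i\leq k}h_if_i)^{-1}$, with $\pi_0=1$. For $c\in[\eta,2\eta]$ put
\[
\Phi_k(c)=\tau\big(\exp(Y_k^*(1+c\pi_k)Y_k)\big).
\]
None of the operators defined so far depends on $c$.

Fix $k$ and $c$, and let $H'=Z_k^*(1+c\pi_k)Z_k$. By Jensen's inequality, $\tau(e^{H'})$ does not increase if $H'$ is replaced by $q_kH'q_k+(1-q_k)H'(1-q_k)$. The second summand is at least $T(1-q_k)$. Therefore
\begin{equation}\label{eq:pinch}
\Phi_k(c)+(e^T-1)\tau(1-q_k)\leq\tau(e^{H'}).
\end{equation}

\smallskip
\emph{Step 3: one increment.} Write $Y,U,\pi$ for $Y_{k-1},U_{k-1},\pi_{k-1}$, and $h,f$ for $h_k,f_k$. Put
\[
X=(1+c\pi)Y,\qquad H=Y^*X,\qquad D=d_kU,\qquad \tilde w=U^*w_kU,\qquad \rho=e^H/\Phi_{k-1}(c),
\]
and $\omega=\tau(\rho\,\cdot)$. All these operators except $D$ belong to $\CM_{k-1}$. In this step, $O(h^s)$ denotes a term of norm at most $e^{CT}h^s$, where $C$ depends only on $\eps$ and $\kappa$. We have
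\[
Z_k=(1+h)^{-1/2}(Y+h^{1/2}D)B_k,\qquad B_k=1-\tfrac12\beta h\tilde w+O(h^2),\qquad \pi_k=\pi-\alpha h\,\pi f\pi+O(h^2).
\]
Thus $H'=H+h^{1/2}(X^*D+D^*X)+h\Gamma+O(h^{3/2})$, where
\[
\Gamma=D^*(1+c\pi)D-H-c\alpha\,Y^*\pi f\pi Y-\tfrac12\beta(H\tilde w+\tilde wH).
\]
Since $h\leq\eps^{-1}\exp(-T^2)$, an $O(h^{3/2})$ term is at most $h$ once $T_0$ is large. Also $\omega(X^*D)=0$, because $E_{k-1}(D)=0$. So \eqref{eq:taylor} gives
\begin{equation}\label{eq:step}
\tau(e^{H'})\leq\Phi_{k-1}(c)\Big(1+h\,\omega(\Gamma)+\frac h2\|X^*D+D^*X\|_\rho^2\Big)+h .
\end{equation}

We apply Lemma~\ref{lem:hess} with $\CN=\CM_{k-1}$, $v=v_k$ and
\[
R=2T,\qquad S=(1+c)^2Y^*\pi Y,\qquad \delta=\frac\alpha\eps\,\omega(\tilde w).
\]
The hypotheses on $X$ and $S$ hold because $(1+c)^2\leq1+5\eta\leq2$. The hypotheses on $D$ follow from $\|U\|\leq1$, from $v_k\leq\frac12+f_kv_k$, and from
\[
(1-\pi)^2\leq\pi^{-1}-1\leq\frac\alpha{\eps n}\sum_{i<k}f_i .
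\]

We now bound the terms that the lemma produces. First, $\omega(S)\leq\omega(Y^*\pi Y)+5\eta T$. Next, $X=(1-\pi)Y+(1+c)\pi Y$ and $(1-\pi)f(1-\pi)\leq1-\pi$. Hence
\begin{align*}
\omega(X^*fX)&\leq(1+\eta)\,\omega(Y^*(1-\pi)Y)+(1+\eta^{-1})(1+c)^2\omega(Y^*\pi f\pi Y)\\
&\leq\omega(Y^*(1-\pi)Y)+\eta T+c\alpha\,\omega(Y^*\pi f\pi Y),
\end{align*}
where we used $c\alpha\geq2/\eta$. Since $Y^*Y\leq H$, adding these bounds gives
\[
\omega(S)+\omega(X^*fX)\leq\omega(H)+c\alpha\,\omega(Y^*\pi f\pi Y)+6\eta T .
\]
The first two terms on the right cancel against terms of $\omega(\Gamma)$. Further, $\omega(D^*(1+c\pi)D)\leq1+2\delta$, and $(2+2c_\eta T)\delta\leq\beta\eta T\,\omega(\tilde w)$ by the choice of $\beta$. By the observation after \eqref{eq:taylor}, $\|S-\omega(S)\|_\rho\leq2\sqrt{(\ln\Phi_{k-1})''(c)}$. As $H$ commutes with $\rho$, we conclude that
\[
\omega(\Gamma)+\tfrac12\|X^*D+D^*X\|_\rho^2\leq g_k(c)+\beta\,\omega\big((\eta T-H)\tilde w\big),
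\]
where
\[
g_k(c)=1+8\eta T+2c_\eta\sqrt{(\ln\Phi_{k-1})''(c)} .
\]
Finally, $(\eta T-H)e^H\leq e^{\eta T}$ and $\tau(\tilde w)\leq1$. So \eqref{eq:pinch} and \eqref{eq:step} yield
\begin{equation}\label{eq:rec}
\Phi_k(c)+(e^T-1)\tau(1-q_k)\leq(1+h_kg_k(c))\,\Phi_{k-1}(c)+h_k(1+\beta e^{\eta T}).
\end{equation}

\smallskip
\emph{Step 4: the choice of $c$.} We have $\Phi_0=1$ and $g_k\geq0$. Iterating \eqref{eq:rec} gives, for every $c\in[\eta,2\eta]$,
\begin{equation}\label{eq:iter}
(e^T-1)\sum_{k=1}^n\tau(1-q_k)\leq\Big(1+\frac{1+\beta e^{\eta T}}\eps\Big)\exp\Big(\sum_{k=1}^nh_kg_k(c)\Big).
\end{equation}
The derivative $(\ln\Phi_{k-1})'(c)=\omega(Y^*\pi Y)$ lies in $[0,T]$. Hence the mean of $(\ln\Phi_{k-1})''$ over $[\eta,2\eta]$ is at most $T/\eta$. By the Cauchy--Schwarz inequality, some $c\in[\eta,2\eta]$ therefore satisfies
\[
\sum_{k=1}^nh_kg_k(c)\leq\eps^{-1}\big(1+8\eta T+2c_\eta\sqrt{T/\eta}\big).
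\]
Since $\eta+8\eta/\eps\leq\frac9{10}\eps$, \eqref{eq:p} and \eqref{eq:iter} give $\tau(1-p)\leq e^{-(1-\eps)T}$ for large $T$.
\end{proof}

We can now prove the upper bound.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By scaling, it suffices to show that $K(d)\leq1$ when $\sigma^2<\frac12$ and $\gamma(v)<1$. Choose $\lambda\in(0,1)$ with $\tau(e^{(1+2\lambda)v})<\infty$, and fix $\eps\in(0,\frac12)$.

\smallskip
\emph{Step 1: blocking.} For $N\geq1$, the operator $d^{(N)}=x_N/\sqrt N$ generates a stationary martingale difference sequence for $\theta^N$. Its conditional variance is $v^{(N)}=E_0(A_N(v))$. By the mean ergodic theorem, $v^{(N)}\to\sigma^2$ in $L_2$. So the trace of $f^{(N)}=1_{(1/2,\infty)}(v^{(N)})$ tends to $0$. By Jensen's inequality, $\tau(\exp((1+2\lambda)v^{(N)}))$ is bounded in $N$.

Theorem~\ref{thm:erg}(2), applied to $\theta^{-N}$, gives $a^{(N)}\geq0$ with $\|a^{(N)}\|_2\to0$ and
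\[
\frac1k\sum_{i=0}^{k-1}\theta^{-Ni}(f^{(N)})\leq a^{(N)},\qquad k\geq1 .
\]
The left side lies in $\CM_0$. After applying $E_0$, we may assume that $a^{(N)}\in L_2(\CM_0)$.

Until the end of Step 2 we omit the superscript $(N)$, and $\theta$, $E_k$, $A_n$, $x_n$ refer to the blocked sequence. Its ergodicity will not be needed. Put
\[
w=fv+2E_0\big(d(fe^v+a)d\big).
\]
By H\"older's inequality, $\tau(w)=\tau(fv)+2\tau(fve^v)+2\tau(av)$ tends to $0$ as $N\to\infty$. Fix $N$ with $\tau(w)\leq\eps^2/(C_0C_\eps)$. By Theorem~\ref{thm:erg}(1), there is a projection $p_0$ with
\[
\tau(1-p_0)\leq\eps,\qquad \sup_n\|p_0A_n(w)p_0\|\leq\eps/C_\eps .
\]

\smallskip
\emph{Step 2: truncation.} Let $n_j=\lceil(1+\eps)^j\rceil$ and $T_j=(1+2\eps)L(n_j)$. As $(1-\eps)(1+2\eps)>1$, we have $\sum_je^{-(1-\eps)T_j}<\infty$. Choose $\kappa\geq1/\lambda$ with $(r-2)\kappa\geq1+1/\lambda$. For fixed $j$ write $T=T_j$ and
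\[
g=1_{[0,T/\lambda]}(v),\qquad y=d\,1_{[0,e^{\kappa T}/2]}(|d|),\qquad d'=g(y-E_0(y))g .
\]
Then $E_0(d')=0$, $\|d'\|\leq e^{\kappa T}$ and $E_0(d'^2)\leq gv\leq\kappa T$. We also have
\[
\|d-d'\|_2\leq2\tau((1-g)v)^{1/2}+\|d-y\|_2 .
\]
Since $\tau(ve^{(1+\lambda)v})<\infty$ and $d\in L_r$, Markov's inequality gives
\[
\|d-d'\|_2^2\leq Ce^{-(1+1/\lambda)T}.
\]
Here and below, $C$ does not depend on $j$.

Let $d_k'=\theta^{k-1}(d')$ and $v'_k=\theta^{k-1}(gv)$, and let $x'_k$ be the partial sums of the $d'_k$. Let $b'_k$ and $w'_k$ be given by \eqref{eq:w} with $n=n_j$. Then $b'_k\leq\theta^{k-1}(fe^v+a)$ and $\|b'_k\|\leq e^{T/\lambda}+1$. From
\[
d'_kb'_kd'_k\leq2d_kb'_kd_k+2(d_k-d'_k)b'_k(d_k-d'_k)
\]
we obtain $w'_k\leq\theta^{k-1}(w+z_j)$, where
\[
z_j=2(e^{T/\lambda}+1)E_0\big((d-d')^2\big),\qquad \tau(z_j)\leq Ce^{-T_j}.
\]
Thus, for large $j$, Theorem~\ref{thm:max} applies to $(x'_k)_{k\leq n_j}$. Let $p_j$ be the resulting projection. Let $p'_j=1_{[0,\eps/C_\eps]}(A_{n_j}(z_j))$. By Lemma~\ref{lem:cuc}, choose $p''_j$ with $\tau(1-p''_j)\leq\|d-d'\|_2^2$ and $\|(x_k-x'_k)p''_j\|\leq\sqrt{n_j}$ for $k\leq n_j$.

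The traces of $1-p_j$, $1-p'_j$ and $1-p''_j$ are summable in $j$. So for large $j_0$ the projection $p=p_0\wedge\bigwedge_{j\geq j_0}(p_j\wedge p'_j\wedge p''_j)$ satisfies $\tau(1-p)\leq2\eps$, and
\[
\|x_kp\|\leq\sqrt{(1+\eps)(1+2\eps)n_jT_j}+\sqrt{n_j},\qquad k\leq n_j,\ j\geq j_0 .
\]
Using this for $n_{j-1}<k\leq n_j$, we get $\limsup_k\|x_kp\|/\sqrt{kL(k)}\leq(1+\eps)(1+2\eps)$.

\smallskip
\emph{Step 3: return to the original sequence.} Step 2 gives the same bound for the original partial sums along the multiples of $N$. Since $\sum_k\tau(1_{(\sqrt k,\infty)}(|d_k|))\leq\sigma^2$, there is a projection $p'\leq p$ with $\tau(1-p')\leq3\eps$ and $\|d_kp'\|\leq\sqrt k$ for all large $k$. For large $n$ with $mN\leq n<(m+1)N$, we then have $\|(x_n-x_{mN})p'\|\leq N\sqrt n$. Hence
\[
\limsup_{n\to\infty}\frac{\|x_np'\|}{\sqrt{nL(n)}}\leq(1+\eps)(1+2\eps).
\]
As $\eps$ was arbitrary, $K(d)\leq1$.
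\end{proof}

\section{Optimality of the constant}\label{sec:opt}

Our examples live on a non-commutative Bernoulli shift. This means that $\CM=\overline\bigotimes_{l\in\Z}\CB$ for a tracial von Neumann algebra $\CB$, that $\theta$ is the shift, and that $\CM_k$ is generated by the sites $l\leq k$. Such a shift is mixing, hence ergodic.

\begin{prop}\label{prop:ex}
Let $\nu$ be a symmetric probability measure with finite variance $\sigma^2$, and let $m(t)=\nu\{s:t\leq|s|<t+1\}$. Let $\mathcal T$ be an infinite set of positive integers on which $m>0$. Let $n(t)$ be positive integers such that $m(t)\ln n(t)\to\infty$ as $t\to\infty$ in $\mathcal T$.

Then there are $t_1<t_2<\cdots$ in $\mathcal T$ and a stationary self-adjoint martingale difference sequence with distribution $\nu$ on a Bernoulli shift, such that every projection $p$ satisfies
\[
\liminf_{i\to\infty}\ \max_{t_i\leq n\leq n(t_i)}\frac{\|x_np\|}{t_i\sqrt n}\geq\sqrt{\tau(p)} .
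\]
\end{prop}

\begin{proof}
\emph{Step 1: parameters.} Choose $t_i\in\mathcal T$ inductively so that, with $N_i=\lceil2/m(t_i)\rceil$,
\begin{equation}\label{eq:sparse}
\int_{|s|\geq t_{i+1}}s^2\,d\nu(s)\leq N_i^{-2}.
\end{equation}
Choose $\delta_i\in(0,1)$ with $n(t_i)\delta_i(\sigma+t_i+1)^2\leq N_i^{-2}$. For $i\geq1$, let $\nu_i$ be $\nu$ conditioned on $\{t_i\leq|s|<t_i+1\}$, and set
\[
\mu_i=\frac2{N_i+1}\prod_{l>i}\Big(1-\frac2{N_l+1}\Big),\qquad \mu_0=\prod_{l\geq1}\Big(1-\frac2{N_l+1}\Big).
\]
Then $\mu_i\leq m(t_i)$ for $i\geq1$, $\mu_0>0$ and $\sum_{i\geq0}\mu_i=1$. So there is a symmetric probability measure $\nu_0$ with $\nu=\sum_{i\geq0}\mu_i\nu_i$.

\smallskip
\emph{Step 2: the sequence.} Let $\Omega$ carry the following independent random variables:
\begin{itemize}
\item $\zeta^i$ with law $\nu_i$, for $i\geq0$;
\item $\xi^i$ uniform on $\{1,\dots,N_i\}$, for $i\geq1$;
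\item a marker $\chi^i\in\{0,1\}$ with mean $\delta_i$, for $i\geq1$.
\end{itemize}
Take $\CB=L_\infty(\Omega)\,\overline\otimes\,\overline\bigotimes_{i\geq1}M_{N_i+1}(\mathbb C)$, with normalized traces. A subscript $k$ denotes the copy of a random variable at site $k$.

Let $e^{i,k}_{ab}$, $0\leq a,b\leq N_i$, be the matrix units of the $i$-th matrix factor at the random site $\max\{l<k:\chi^i_l=1\}$. They belong to $\CM_{k-1}$, and matrix units with different $i$ commute. Define
\[
u^i_k=e^{i,k}_{0\,\xi^i_k}+e^{i,k}_{\xi^i_k\,0},\qquad P^i_k=(u^i_k)^2,\qquad Q^i_k=\prod_{l>i}(1-P^l_k),
\]
and
\[
d_k=\zeta^0_kQ^0_k+\sum_{i\geq1}\zeta^i_ku^i_kQ^i_k .
\]
For fixed values of all the $\chi$'s and $\xi$'s, the projections $Q^0_k$ and $P^i_kQ^i_k$, $i\geq1$, are orthogonal and have traces $\mu_0$ and $\mu_i$. Also $u^i_kQ^i_k$ is self-adjoint with square $P^i_kQ^i_k$. Since the $\nu_i$ are symmetric, $d_k$ has distribution $\nu$, even conditionally on the markers. Clearly $d_k\in L_2(\CM_k)$ and $\theta(d_k)=d_{k+1}$. Finally $E_{k-1}(d_k)=0$, because each $\zeta^i_k$ is centered and independent of everything else.

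\smallskip
\emph{Step 3: one row of the martingale.} Fix a large $i$. Write $N,t,\zeta_k,\xi_k$ for $N_i,t_i,\zeta^i_k,\xi^i_k$, and put $e_{ab}=e^{i,1}_{ab}\in\CM_0$. We claim that
\begin{equation}\label{eq:row}
\|e_{00}d_k-\zeta_ke_{0\xi_k}\|_2\leq3/N,\qquad 1\leq k\leq n(t).
\end{equation}
The event that $\chi^i_l=1$ for some $1\leq l<k$ has probability at most $n(t)\delta_i$. By the choice of $\delta_i$, it contributes at most $1/N$ to the norm. Outside this event, $e^{i,k}_{ab}=e_{ab}$ and $e_{00}(1-P^i_k)=0$, so
\[
e_{00}d_k-\zeta_ke_{0\xi_k}=-\zeta_ke_{0\xi_k}(1-Q^i_k)+e_{00}\sum_{l>i}\zeta^l_ku^l_kQ^l_k .
\]
Both terms have $L_2$-norm at most $1/N$, by \eqref{eq:sparse} and $|\zeta_k|\leq t_{i+1}$. This proves \eqref{eq:row}.

\smallskip
\emph{Step 4: many time scales.} We have $\ln n(t_i)/N_i\to\infty$. Choose integers $M=M_i\geq2$ tending to infinity so slowly that $J=\lfloor\ln n(t)/(2\ln M)\rfloor$ satisfies $J/N\to\infty$. As $N\geq2t^2/\sigma^2$, we have $t\leq M^J\leq M^{2J}\leq n(t)$ for large $i$.

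Let $V=\int s^2d\nu_i$, so that $V\geq t^2$ and $\zeta_k^2\leq4V$. For $J<j\leq2J$, let $I_j$ be the set of integers in $(M^{j-1},M^j]$, and put
\[
\Delta_j=\frac{x_{M^j}-x_{M^{j-1}}}{\sqrt{V|I_j|}},\qquad
R_j=\frac1{\sqrt{V|I_j|}}\sum_{k\in I_j}\zeta_ke_{0\xi_k}=\sum_{a=1}^Nz_j(a)e_{0a}.
\]
The operators in \eqref{eq:row} are martingale differences, so $\|e_{00}\Delta_j-R_j\|_2\leq3/N$.

The random vectors $z_j\in\R^N$ are independent of each other and of the markers. They satisfy $\mathbb E\,z_j(a)z_j(b)=1_{\{a=b\}}/N$ and
\[
\mathbb E|z_j|^4=\frac{|I_j|\,\mathbb E\zeta_1^4+|I_j|(|I_j|-1)V^2(1+2/N)}{V^2|I_j|^2}\leq4 .
\]
It follows that
\[
\Big\|\frac1J\sum_jR_j^*R_j-\frac{1-e_{00}}N\Big\|_2^2\leq\frac4{J(N+1)} .
\]
Pairing with $p$, we find an index $j$ such that
\[
(N+1)\|R_jp\|_2^2\geq\tau(p)-\frac1{N+1}-2\sqrt{\frac{N+1}J}=\tau(p)-o(1).
\]
Since $\tau(e_{00})=1/(N+1)$, this gives
\[
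\|\Delta_jp\|\geq\sqrt{N+1}\,\|e_{00}\Delta_jp\|_2\geq\sqrt{\tau(p)}-o(1).
\]
On the other hand,
\[
\|\Delta_jp\|\leq\frac{1+M^{-1/2}}{\sqrt{1-M^{-1}}}\ \max_{t\leq n\leq n(t)}\frac{\|x_np\|}{t\sqrt n}.
\]
Letting $i\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For the upper bound we may assume $\gamma(\nu)<\infty$. Then $d$ lies in every $L_r$ with $r<\infty$, and Jensen's inequality gives $\gamma(v)\leq\gamma(d^2)=\gamma(\nu)$. So Theorem~\ref{thm:upper} applies.

Now let $\nu$ be symmetric. If $\gamma(\nu)\leq2\sigma^2$, a classical i.i.d.\ sequence gives equality, by \cite{HW} and Egorov's theorem.

Suppose that $\gamma(\nu)>2\sigma^2$. If $m(t)\leq e^{-t^2/c}$ for all large integers $t$, then $\gamma(\nu)\leq c$. Hence there is an infinite set $\mathcal T$ of positive integers, on which $m>0$, with
\[
\liminf_{t\to\infty,\ t\in\mathcal T}\frac{t^2}{\ln(1/m(t))}\geq\gamma(\nu).
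\]
Take $n(t)=\lceil m(t)^{-1/m(t)}\rceil$. Then $m(t)\ln n(t)\to\infty$ and $L(n(t))\sim\ln(1/m(t))$. The sequence given by Proposition~\ref{prop:ex} satisfies
\[
\limsup_{n\to\infty}\frac{\|x_np\|}{\sqrt{nL(n)}}\geq\sqrt{\gamma(\nu)\tau(p)}
\]
for every projection $p\neq0$. Letting $\tau(p)\to1$, we get $K(d)\geq\sqrt{\gamma(\nu)}$.
\end{proof}

\section{LIL without exponential moments}\label{sec:heavy}

For the bilateral law we need a maximal form of the exponential inequality of \cite{Ra} and \cite[Theorem 2.10]{PRS}. The one-step estimate in the proof is theirs. We combine it with a Skorokhod reflection at a fixed level.

\begin{lem}\label{lem:ville}
Let $(x_k)_{k=0}^n$ be a self-adjoint martingale with $x_0=0$ and differences satisfying $\|d_k\|\leq M$. Let $\lambda,T>0$ and $\psi=(e^{\lambda M}-1-\lambda M)/M^2$. There is $P\geq0$ with $\tau(P)\leq e^{-T}$ and
\[
\lambda x_k\leq\psi\sum_{i=1}^kE_{i-1}(d_i^2)+T+P,\qquad 1\leq k\leq n .
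\]
\end{lem}

\begin{proof}
Let $a_k=-\psi E_{k-1}(d_k^2)$. By functional calculus, $E_{k-1}(e^{\lambda d_k})\leq1-a_k\leq e^{-a_k}$. Since $\int_0^\infty s(s+t)^{-2}dt=1$ for $s>0$, Lemma~\ref{lem:GT} gives $\tau(e^{H+a_k+\lambda d_k})\leq\tau(e^H)$ for all self-adjoint $H\in\CM_{k-1}$.

Define $H_0=0$ and
\[
P_k=(H_{k-1}+a_k+\lambda d_k-T)_+,\qquad H_k=H_{k-1}+a_k+\lambda d_k-P_k\leq T .
\]
The scalar inequality $e^{\min\{s,T\}}+e^T(s-T)_+\leq e^s$ gives $\tau(e^{H_k})+e^T\tau(P_k)\leq\tau(e^{H_{k-1}})$. So $P=\sum_kP_k$ has trace at most $e^{-T}$. Finally,
\[
\lambda x_k+\sum_{i\leq k}a_i=H_k+\sum_{i\leq k}P_i\leq T+P .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bau}]
We may assume $\sigma=1$. Fix $\eps\in(0,1)$, and put
\[
n_j=\lceil(1+\eps)^j\rceil,\qquad L_j=L(n_j),\qquad \lambda_j=\sqrt{2L_j/n_j},\qquad M_j=\eps/(2\lambda_j).
\]
We use a three-part truncation as in \cite[Section 4]{PRS}. Cut $d$ according to whether $|d|$ lies in $[0,M_j]$, $(M_j,\sqrt{n_j}]$ or $(\sqrt{n_j},\infty)$, and subtract from each part its image under $E_0$. This gives $d=d'+d''+d'''$ and $x_k=x'_k+x''_k+x'''_k$, where all terms depend on $j$.

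Apply Lemma~\ref{lem:ville} to $\pm x'$ with $M=2M_j$, $\lambda=\lambda_j$ and $T=(1+\eps)L_j$. Here $\psi\leq(1+\eps)\lambda_j^2/2$ and $E_0(d'^2)\leq v$. We obtain $P_j\geq0$ with $\sum_j\tau(P_j)<\infty$ and
\[
\pm x'_k\leq\sqrt{n_jL_j/2}\,\Big((1+\eps)\big(1+A_{n_j}(v)\big)+P_j/L_j\Big),\qquad k\leq n_j .
\]

For the second part, note that $M_j<s\leq\sqrt{n_j}$ implies $1/L_j\leq8s^2/(\eps^2n_j)$. So the sum of $1/L_j$ over all such $j$ is bounded uniformly in $s$. Hence $\sum_j\|d''\|_2^2/L_j<\infty$. Lemma~\ref{lem:cuc} gives projections $p_j$ with $\sum_j\tau(1-p_j)<\infty$ and $\|x''_kp_j\|\leq\eps\sqrt{n_jL_j}$ for $k\leq n_j$.

For the third part, $\pm x'''_k\leq\sqrt{n_j}\,G_j$ for $k\leq n_j$, where $G_j=\sqrt{n_j}\,A_{n_j}(|d'''|)$. Since $d\in L_2$,
\[
\sum_j\tau(G_j)\leq2\sum_j\sqrt{n_j}\,\tau\big(|d|1_{(\sqrt{n_j},\infty)}(|d|)\big)<\infty .
\]

By Theorem~\ref{thm:erg}(3), choose $p_0$ with $\tau(1-p_0)<\eps$ and $\|p_0(A_n(v)-1)p_0\|\to0$. For large $j_0$, the projection
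\[
p=p_0\wedge\bigwedge_{j\geq j_0}\big(p_j\wedge1_{[0,1]}(P_j+G_j)\big)
\]
satisfies $\tau(1-p)<2\eps$ and
\[
\limsup_{n\to\infty}\frac{\|px_np\|}{\sqrt{nL(n)}}\leq\sqrt{1+\eps}\,\big(\sqrt2(1+\eps)+\eps\big).
\]
Since $\eps$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For $j\geq1$, let $y_j=d\,1_{[0,j^{1/r}]}(|d|)$ and $d'=y_j-E_0(y_j)$. Let $x'_k$ be the corresponding partial sums. The Burkholder--Gundy inequality of Pisier and Xu \cite{PX} and the triangle inequality in $L_r$ give $\|x'_n\|_{2r}\leq C_r\sqrt n\,\|y_j\|_{2r}$.

Fix $\eps>0$. Apply Lemma~\ref{lem:cuc} to $x'$ in $L_{2r}$ and to $x-x'$ in $L_2$. We get a projection $p_j$ with $\|x_kp_j\|\leq2\eps\,2^{j/2}j^{1/r}$ for $k\leq2^j$, and
\[
\tau(1-p_j)\leq C_{r,\eps}\big(j^{-2}\|y_j\|_{2r}^{2r}+j^{-2/r}\|d-y_j\|_2^2\big).
\]
Because $r>2$, for all $s\geq0$ we have
\[
s^{2r}\sum_{j\geq s^r}j^{-2}+s^2\sum_{j<s^r}j^{-2/r}\leq C_rs^r ,
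\]
where $j$ runs over positive integers. So $\sum_j\tau(1-p_j)<\infty$. Intersecting sufficiently late tails of these sequences of projections for $\eps=1,\frac12,\frac13,\dots$ gives the a.u.\ convergence.

For the second assertion, choose positive integers $s_1<s_2<\cdots$ with $\eps_{s_l}\leq4^{-l}$. Let $\nu$ be the symmetric law with mass $2^{-l}s_l^{-r}$ on $\{\pm s_l\}$ and the remaining mass at $0$. Its $r$-th absolute moment is $1$. Apply Proposition~\ref{prop:ex} with $\mathcal T=\{s_l:l\geq1\}$ and $n(s_l)=\lceil\exp(4^ls_l^r)\rceil$. For $s_l\leq n\leq n(s_l)$ we have
\[
\eps_n(\ln n)^{1/r}\leq2\cdot4^{-l+l/r}s_l=o(s_l),
\]
and the assertion follows.
\end{proof}

\begin{rem}
Three cases are not settled here. We do not determine the largest value of $K(d)$ for a non-symmetric law with $\gamma(\nu)>2\sigma^2$. We have not proved Theorem~\ref{thm:upper} when $d$ is only in $L_2$. Theorem~\ref{thm:rate} does not cover the endpoint $r=2$.
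\end{rem}

\end{document}
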